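\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Finite-Time Bound for\\
Discrete-Time Stochastic Interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic interpolants connect two arbitrary distributions by a stochastic
differential equation. Liu, Chen, Hu and Huang (2025) bounded the
Kullback--Leibler error of its Euler--Maruyama discretization using Girsanov's
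theorem, It\^o's formula and six derivative estimates. We prove their theorem
without stochastic calculus. On each step, we withhold from the latent Gaussian
the variance that the sampler is about to inject. This yields an exact
transition that is itself Gaussian, and the error is then controlled by one
identity for the acceleration of a deterministic flow. The proof uses the
original assumptions and covers every time schedule. It also shows that the
terms of the original bound that are quadratic in the step sizes can be deleted,
which improves the $N$-step discretization error from $O(N^{-1})$ to
$O(N^{-2})$.
\end{abstract}

\section{Introduction}

A stochastic interpolant \citep{flows,interpolation} joins a sample of one
distribution to a sample of another by a smooth curve, and adds Gaussian noise
along the way. Its marginals are reproduced by a stochastic differential
equation (SDE) whose drift can be learned by regression. To generate data, one
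runs the Euler--Maruyama scheme with the learned drift.

\citet[Theorem~4.3]{liu} bounded the Kullback--Leibler (KL) error of this
sampler for general couplings, interpolation functions, latent scales and
schedules. Their proof compares the sampler with the exact SDE through
Girsanov's theorem, and then expands the drift along the SDE by It\^o's formula.
This calls for estimates of the time derivative, the Jacobian and the Laplacian
of both the velocity and the score (their Lemmas B.4--B.9). The theorem,
however, concerns only marginal distributions, so any process with the right
marginals may take the place of the SDE. This suggests a question:

\begin{center}
\textbf{Is there an exact sampler whose steps can be compared\\
with Euler--Maruyama steps in closed form?}
\end{center}

An Euler--Maruyama step is a deterministic move followed by Gaussian noise. We
build an exact step of the same form. During the step, we gradually remove from
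the latent Gaussian the variance that will be injected at its end. What remains
is again an interpolant, so an ordinary differential equation (ODE) transports
its marginals. The initial velocity of this ODE is precisely the drift of the
SDE. The two steps therefore differ by the estimation error and a Taylor
remainder. The pattern of an ODE step followed by noise comes from work on
diffusion models, in particular \citet{jain}; see Section~\ref{sec:related}.

\paragraph{Our contributions.}
(i) We give a short and complete proof of the theorem of \citet{liu}. The
formula for the KL divergence between two Gaussians replaces Girsanov's theorem.
Taylor's formula replaces It\^o's. A single first-order identity,
\eqref{eq:acc}, replaces the six derivative estimates.

(ii) The same proof gives a stronger bound, in which every discretization term
is cubic in the step size. With the schedule of \citet{liu}, the number of steps
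needed for KL error $O(\varepsilon^2)$ then scales as $\varepsilon^{-1}$ instead
of $\varepsilon^{-2}$.

\section{Related Works}
\label{sec:related}

\paragraph{Stochastic Interpolants.}
The argument of \citet{liu} is the only earlier proof we know of their theorem
in its full generality. Other analyses treat particular interpolants.
\citet{dfm24,dfm26} study Brownian bridges under moment and score integrability
conditions. \citet{guan} apply It\^o's formula to linear interpolation with a
constant latent scale. Deterministic samplers are studied by \citet{liuode}.

The closest discrete-time argument is that of \citet{han}, for linear
interpolation with $\gamma^2(t)=2\epsilon t(1-t)$. It also uses the KL chain
rule in place of Girsanov's theorem. Its exact transitions are Gaussian
mixtures, so it needs entropy estimates for mixtures. It requires fewer moments
than we do and can start at $t=0$, but it does not cover general interpolants.
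Han obtains the rate $N^{-1}$ under a fourth moment, and the rate $N^{-2}$ for a
particular one-dimensional coupling.

\paragraph{Convergence Analysis of Diffusion Models.}
The Girsanov approach was developed by \citet{chen2023ddpm},
\citet{chen2023improved} and \citet{benton}, among others. Samplers that
alternate ODE steps with noise injection appear in \citet{karras}. \citet{jain}
analyze a reverse ODE step followed by a shorter forward noising step, and use
the noise to convert a mean-square error into a KL error. We borrow this idea.
For the DDPM sampler, \citet{liyan} prove a total variation rate of $N^{-1}$ and
\citet{jiao} a KL rate of $N^{-2}$, up to logarithms. As we recall it, the
latter proof also uses an auxiliary chain of flow steps and noise.

These works have a forward noising process at their disposal, which a general
interpolant lacks. Our substitute is the reduced latent scale \eqref{eq:sigma}.
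The identity \eqref{eq:acc} is a form, for Gaussian latent variables, of the
classical momentum balance of kinetic theory, which \citet{tsimpos} use to study
straight flows. We derive it by differentiating Gaussian posterior weights, as
\citet{liu} do, but only once and only in the direction of the flow.

\section{Preliminaries: Stochastic Interpolants}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p=(\E\|X\|^p)^{1/p}$ for a
random vector $X$, and a dot for a time derivative. Let $(x_0,x_1)\sim\nu$ be a
coupling of two distributions on $\R^d$, and let $z\sim\cN(0,I_d)$ be
independent of it. The stochastic interpolant is
\[
x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad t\in[0,1],
\]
and $\rho(t)$ denotes its law. The function $I$ is $C^2$, equals $x_0$ at $t=0$
and equals $x_1$ at $t=1$. The scale $\gamma$ vanishes at $0$ and $1$, is
positive in between, and satisfies $\gamma^2\in C^2[0,1]$. For a noise level
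$\epsilon>0$, the velocity, the score and the forward drift are
\[
b(t,x)=\E[\dot x_t\mid x_t=x],\qquad
s(t,x)=-\gamma(t)^{-1}\E[z\mid x_t=x],\qquad
b_F=b+\epsilon s .
\]
As in \citet{liu}, there is a constant $K$ such that
\begin{equation}\label{eq:K}
\|\partial_tI(t,x_0,x_1)\|\le K\|x_0-x_1\|,\qquad
|(\gamma^2)'|\le K,\qquad |(\gamma^2)''|\le K,\qquad \epsilon\le K .
\end{equation}
In particular $\gamma^2\le K$. The notation $\lesssim$ hides a factor that
depends only on $K$. The hidden constant in their theorem depends on the same
four bounds.

\paragraph{Standard Facts.}
Minkowski's inequality applied to $\sum_i z_i^2$ gives
$\|z\|_4\le\|z\|_8\lesssim\sqrt d$. For probability measures $\mu,\hat\mu$ and
Markov kernels $P,Q$, the chain rule and data processing give
\begin{equation}\label{eq:chain}
\KL(\mu P\,\|\,\hat\mu Q)\le\KL(\mu\,\|\,\hat\mu)
+\E_{x\sim\mu}\,\KL\big(P(x)\,\|\,Q(x)\big).
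\end{equation}
We also use the method of characteristics, in the following special case of
\citet[Proposition~8.1.8]{ags}. Appendix~\ref{app} includes its short proof.

\begin{proposition}\label{prop:flow}
Let $q(t,\cdot)$ be probability densities and $u(t,\cdot)$ vector fields, both
$C^1$ on $[\alpha,\beta]\times\R^d$. Suppose that
$\partial_tq+\nabla\cdot(qu)=0$ and
$\int_\alpha^\beta\!\int\|u\|q\,\dd x\,\dd t<\infty$. If
$Y_\alpha\sim q(\alpha,\cdot)$, then the solution of $\dot Y_t=u(t,Y_t)$ almost
surely exists on $[\alpha,\beta]$, and $Y_t\sim q(t,\cdot)$ for every $t$.
\end{proposition}

\section{Main Results}
\label{sec:results}

Fix a schedule $0<t_0<\dots<t_N<1$. Put $h_k=t_{k+1}-t_k$ and
$\bar\gamma_k=\min_{[t_k,t_{k+1}]}\gamma$. (If $t_0=0$ or $t_N=1$, some
$\bar\gamma_k$ vanishes and the bounds below are vacuous.) Given a Borel
estimator $\hat b_F$, the sampler draws $\hat X_0\sim\hat\rho(t_0)$ and iterates
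\begin{equation}\label{eq:sampler}
\hat X_{k+1}=\hat X_k+h_k\hat b_F(t_k,\hat X_k)+\sqrt{2\epsilon h_k}\,\xi_k
\end{equation}
with fresh standard Gaussians $\xi_k$. Let $\hat\rho(t_k)$ be the law of
$\hat X_k$. The two assumptions are those of \citet{liu}.

\begin{assumption}\label{a:reg}
$\E\|x_0-x_1\|^8<\infty$, and $\E\|\partial_t^2I(t,x_0,x_1)\|^2\le M_2<\infty$
for all $t\in[0,1]$.
\end{assumption}

\begin{assumption}\label{a:est}
The errors $e_k=\|\hat b_F(t_k,x_{t_k})-b_F(t_k,x_{t_k})\|_2$ satisfy
$\sum_{k=0}^{N-1}h_ke_k^2\le\varepsilon_{b_F}^2$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:reg} and~\ref{a:est}, there is a constant $C$ depending
only on $K$ such that
\[
\KL(\rho(t_N)\|\hat\rho(t_N))\le\KL(\rho(t_0)\|\hat\rho(t_0))
+\epsilon^{-1}\varepsilon_{b_F}^2+C\epsilon^{-1}\sum_{k=0}^{N-1}h_k^3A_k,
\]
where
\[
A_k=M_2+\bar\gamma_k^{-6}d^3+\bar\gamma_k^{-2}d\sqrt{\E\|x_0-x_1\|^8}.
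\]
\end{theorem}

Up to a constant factor, the bound in Theorem~4.3 of \citet{liu} is this
right-hand side plus the nonnegative sum
\begin{equation}\label{eq:extra}
\sum_{k=0}^{N-1}h_k^2\,\bar\gamma_k^{-2}d
\Big[\sqrt{\E\|x_0-x_1\|^4}+\bar\gamma_k^{-2}d\Big].
\end{equation}
Theorem~\ref{thm:main} therefore implies their theorem. In their proof,
\eqref{eq:extra} comes from the Brownian fluctuation of the drift within a step.
It does not arise here because our comparison trajectories are smooth within
each step.

The proof rests on one lemma, which says that an Euler step along the velocity
of an interpolant is close to an exact transport map.

\begin{lemma}\label{lem:flow}
Let $\sigma\in C^2[t_k,t_{k+1}]$ be positive, and set
\[
y_t=I(t,x_0,x_1)+\sigma(t)z,\qquad u(t,x)=\E[\dot y_t\mid y_t=x].
\]
Under Assumption~\ref{a:reg}, there is a Borel map $\Phi:\R^d\to\R^d$ such that
$\Phi(y_{t_k})$ has the law of $y_{t_{k+1}}$, and the remainder
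$r(x)=\Phi(x)-x-h_ku(t_k,x)$ satisfies
\[
\|r(y_{t_k})\|_2\le\frac{h_k^2}{2}\sup_{t\in[t_k,t_{k+1}]}
\Big(\|\ddot y_t\|_2+\frac{4}{\sigma(t)}\,\|\dot y_t\|_8^2\,\|z\|_4\Big).
\]
\end{lemma}

Step One deduces the theorem from the lemma, and Step Two proves the lemma.

\subsection*{Step One: Comparing Two Gaussian Transitions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$, and write $h=h_k$ and $\bar\gamma=\bar\gamma_k$. Apply
Lemma~\ref{lem:flow} with
\begin{equation}\label{eq:sigma}
\sigma(t)^2=\gamma(t)^2-2\eta\,(t-t_k),\qquad
\eta=\min\Big\{\epsilon,\frac{\bar\gamma^2}{4h}\Big\}.
\end{equation}
The main case is $\eta=\epsilon$. The minimum ensures that
$\sigma^2\ge\bar\gamma^2/2$ even when the step is long.

At the left endpoint, $y_{t_k}=x_{t_k}$ and
$\dot\sigma=\dot\gamma-\eta/\gamma$, so
\begin{equation}\label{eq:initial}
u(t_k,\cdot)=(b+\eta s)(t_k,\cdot)
=b_F(t_k,\cdot)-(\epsilon-\eta)\,s(t_k,\cdot).
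\end{equation}
At the right endpoint, $\sigma^2+2\eta h=\gamma^2$, so adding independent
$\cN(0,2\eta hI_d)$ noise to $y_{t_{k+1}}$ gives the law $\rho(t_{k+1})$. Hence
the kernels
\[
P_k(x)=\cN\big(\Phi(x),\,2\eta hI_d\big),\qquad
Q_k(x)=\cN\big(x+h\hat b_F(t_k,x),\,2\epsilon hI_d\big)
\]
satisfy $\rho(t_k)P_k=\rho(t_{k+1})$ and $\hat\rho(t_k)Q_k=\hat\rho(t_{k+1})$.
By \eqref{eq:initial} and the formula for the KL divergence between Gaussians,
\[
\KL(P_k(x)\|Q_k(x))
=\frac{\|r(x)+h(b_F-\hat b_F)(t_k,x)-h(\epsilon-\eta)s(t_k,x)\|^2}{4\epsilon h}
+\frac d2\Big(\frac\eta\epsilon-1+\log\frac\epsilon\eta\Big).
\]
Jensen's inequality gives $\E\|s(t_k,x_{t_k})\|^2\le d/\bar\gamma^2$. Averaging
over $x\sim\rho(t_k)$, we obtain
\begin{equation}\label{eq:onestep}
\E\,\KL(P_k(x)\|Q_k(x))\le\frac{he_k^2}{\epsilon}
+\frac{\|r(y_{t_k})\|_2^2}{\epsilon h}
+\Big[\frac{h(\epsilon-\eta)^2d}{\epsilon\bar\gamma^2}
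+\frac d2\log\frac\epsilon\eta\Big].
\end{equation}

The bracket vanishes if $\eta=\epsilon$. Otherwise
$\lambda:=\epsilon/\eta=4\epsilon h/\bar\gamma^2>1$, and the bracket is at most
\[
\frac{d\lambda}{4}+\frac d2\log\lambda\le d\lambda^3
=64\,\epsilon^3h^3\bar\gamma^{-6}d\lesssim\epsilon^{-1}h^3A_k .
\]

To bound $r$, differentiate \eqref{eq:sigma}. This gives
$\sigma\dot\sigma=\frac12(\gamma^2)'-\eta$ and
$\sigma\ddot\sigma=\frac12(\gamma^2)''-\dot\sigma^2$, so
$|\dot\sigma|\lesssim\bar\gamma^{-1}$ and $|\ddot\sigma|\lesssim\bar\gamma^{-3}$
by \eqref{eq:K}. Therefore
\[
\|\dot y_t\|_8\lesssim\|x_0-x_1\|_8+\bar\gamma^{-1}\sqrt d,\qquad
\|\ddot y_t\|_2\lesssim\sqrt{M_2}+\bar\gamma^{-3}\sqrt d,
\]
and Lemma~\ref{lem:flow} yields
\[
\|r(y_{t_k})\|_2^2\lesssim h^4\Big[M_2+\bar\gamma^{-6}d
+\bar\gamma^{-2}d\big(\|x_0-x_1\|_8^4+\bar\gamma^{-4}d^2\big)\Big]
\lesssim h^4A_k .
\]
Thus \eqref{eq:onestep} is at most
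$\epsilon^{-1}h_ke_k^2+C\epsilon^{-1}h_k^3A_k$. Applying \eqref{eq:chain} for
$k=0,\dots,N-1$ and using Assumption~\ref{a:est} proves the theorem.
\end{proof}

\subsection*{Step Two: Bounding the Acceleration of the Flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
For fixed $(x_0,x_1)$, define the following functions of $(t,x)$:
\[
\zeta=\frac{x-I(t,x_0,x_1)}{\sigma},\qquad
w=\partial_tI+\dot\sigma\zeta,\qquad
g=e^{-\|\zeta\|^2/2}.
\]
The density of $y_t$ is $q=(2\pi\sigma^2)^{-d/2}\int g\,\dd\nu$. Given $y_t=x$,
the law of $(x_0,x_1)$ is proportional to $g\,\dd\nu$, and we have $z=\zeta$,
$\dot y_t=w$ and $\ddot y_t=\partial_t^2I+\ddot\sigma\zeta$. In particular, $u$
is determined by
\begin{equation}\label{eq:center}
\int(w-u)\,g\,\dd\nu=0 .
\end{equation}
The integrals $\int g\,\dd\nu>0$ and $\int wg\,\dd\nu$ are $C^1$ in $(t,x)$ and
may be differentiated under the integral sign; this routine check is in
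Appendix~\ref{app}. So $q$ and $u$ are $C^1$.

\emph{The flow.} We have $\partial_t\zeta=-w/\sigma$ and
$\nabla\zeta=I_d/\sigma$. Hence $(\partial_t+w\cdot\nabla)g=0$ and
$\nabla\cdot w=d\dot\sigma/\sigma$, which together give
$\partial_t(\sigma^{-d}g)+\nabla\cdot(\sigma^{-d}gw)=0$. Integrating against
$\nu$ gives $\partial_tq+\nabla\cdot(qu)=0$. Also
$\int\|u\|q\,\dd x\le\E\|\dot y_t\|$ is bounded in $t$. By
Proposition~\ref{prop:flow}, the solution of
\[
\dot Y_t=u(t,Y_t),\qquad Y_{t_k}=y_{t_k},
\]
has the law of $y_t$ at each time $t$. Let $\Phi$ be the flow map from time
$t_k$ to time $t_{k+1}$, set to $0$ on the null set where it is undefined.

\emph{Its acceleration.} Let $D=\partial_t+u\cdot\nabla$, so that
$\ddot Y_t=(Du)(t,Y_t)$, and let $\delta=w-u$. Then $D\zeta=-\delta/\sigma$, and
so
\[
Dg=\frac{\delta\cdot\zeta}{\sigma}\,g,\qquad
Dw=\partial_t^2I+\ddot\sigma\zeta-\frac{\dot\sigma}{\sigma}\,\delta .
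\]
Since $u$ does not depend on $(x_0,x_1)$, we may apply $D$ to \eqref{eq:center}
under the integral:
\[
\int\Big(\partial_t^2I+\ddot\sigma\zeta-\frac{\dot\sigma}{\sigma}\,\delta-Du
+\frac{\delta\cdot\zeta}{\sigma}\,\delta\Big)g\,\dd\nu=0 .
\]
The third term integrates to zero by \eqref{eq:center}. With
$\delta_t=\dot y_t-u(t,y_t)$, what remains is
\begin{equation}\label{eq:acc}
(Du)(t,y_t)=\E\Big[\,\ddot y_t+\frac{\delta_t\cdot z}{\sigma}\,\delta_t
\;\Big|\;y_t\Big].
\end{equation}
Conditional expectation contracts $L^p$ norms, so
$\|\delta_t\|_8\le2\|\dot y_t\|_8$. Since $Y_t$ has the law of $y_t$,
\eqref{eq:acc} and H\"older's inequality with
$\frac12=\frac18+\frac18+\frac14$ give
\[
\|\ddot Y_t\|_2=\|(Du)(t,y_t)\|_2
\le\|\ddot y_t\|_2+\frac4\sigma\,\|\dot y_t\|_8^2\,\|z\|_4 .
\]
By Taylor's formula,
$r(y_{t_k})=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,\ddot Y_t\,\dd t$. Minkowski's
inequality completes the proof.
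\end{proof}

\section{Schedule Design for Faster Convergence}
\label{sec:schedule}

We record what the removal of \eqref{eq:extra} gives for the exponentially
decaying schedule of \citet[Section~5]{liu}. For $\theta\in(0,\frac12]$ and an
integer $0\le m\le N$, that schedule is
\[
t_k=\begin{cases}\frac12(1-\theta)^{m-k},&k\le m,\\[2pt]
1-\frac12(1-\theta)^{k-m},&k\ge m.\end{cases}
\]

\begin{corollary}\label{cor:schedule}
Let $\gamma^2(t)=at(1-t)$ and $L=\log\frac1{t_0(1-t_N)}$. Under
Assumptions~\ref{a:reg} and~\ref{a:est}, this schedule gives
\[
\KL(\rho(t_N)\|\hat\rho(t_N))\le\KL(\rho(t_0)\|\hat\rho(t_0))
+\frac{\varepsilon_{b_F}^2}{\epsilon}
+\frac{C'}{\epsilon N^2}
\Big[L^2\Big(M_2+d\sqrt{\E\|x_0-x_1\|^8}\Big)+L^3d^3\Big],
\]
where $C'$ depends only on $K$ and $a$.
\end{corollary}

\begin{proof}
We have $h_k\le2\theta\min\{t_k,1-t_{k+1}\}\le4\theta\bar\gamma_k^2/a$. Together
with $\sum_kh_k\le1$ and $\bar\gamma_k^2\le K$, this gives
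\[
\sum_kh_k^3A_k
=O\Big(\theta^2\Big(M_2+d\sqrt{\E\|x_0-x_1\|^8}\Big)+N\theta^3d^3\Big).
\]
Finally, $t_0(1-t_N)=\frac14(1-\theta)^N\le e^{-\theta N}$, so $\theta\le L/N$.
\end{proof}

For $\epsilon=\Theta(1)$, a discretization error of $\varepsilon^2$ is therefore
reached with
\[
N=O\Big(\varepsilon^{-1}\Big[L\sqrt{M_2}+L\sqrt d\,\|x_0-x_1\|_8^2
+(Ld)^{3/2}\Big]\Big)
\]
steps. The count stated by \citet{liu} is
$O\big(\varepsilon^{-2}[Ld\,\|x_0-x_1\|_4^2+(Ld)^2]\big)$.

\paragraph{Sharpness in $N$.}
The exponent of $N$ cannot be improved by another schedule. Take $x_0=x_1=0$,
linear interpolation and $\gamma^2(t)=2\epsilon t(1-t)$, so that
$b_F(t,x)=-x/(1-t)$. With exact drift and initialization,
$\hat\rho(t_k)=\cN(0,V_kI_d)$, where
$V_{k+1}=\big(\frac{1-t_{k+1}}{1-t_k}\big)^2V_k+2\epsilon h_k$. The quantities
$\Delta_k=(V_k-\gamma^2(t_k))/(1-t_k)^2$ satisfy $\Delta_0=0$ and
\[
\Delta_{k+1}-\Delta_k=\frac{2\epsilon h_k^2}{(1-t_k)(1-t_{k+1})^2}
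\ge2\epsilon h_k^2 .
\]
Hence $\Delta_N\ge2\epsilon(t_N-t_0)^2/N$. For fixed $t_0$ and $t_N$, the
relative error in the variance is thus $\Omega(1/N)$ for every schedule, and the
KL error is $\Omega(d/N^2)$.

\section{Conclusion and Future Directions}

Each Euler--Maruyama step of moderate length is an Euler step for the ODE of an
interpolant with a reduced latent scale, followed by noise that restores the
scale. With the acceleration identity \eqref{eq:acc}, this observation proves
the theorem of \citet{liu} and gives the optimal order in the number of steps.
We do not claim that the factor $d^3$ or the eighth moment is optimal. Both
enter through the application of H\"older's inequality to \eqref{eq:acc}, which
is the natural place to seek an improvement.

\appendix

\section{Supplementary Details for Sections~\ref{sec:prelim}
and~\ref{sec:results}}
\label{app}

\paragraph{Differentiation under the integral.}
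Let $F$ be $g$ or $wg$, as in the proof of Lemma~\ref{lem:flow}. For each
$(x_0,x_1)$, the function $F$ is $C^1$ in $(t,x)$. Any polynomial in $\zeta$
multiplied by $g$ is bounded. Since $\partial_t\zeta=-w/\sigma$ and
$\nabla\zeta=I_d/\sigma$, it follows that $F$ and its first derivatives are
bounded in norm by
\[
c\,\big(1+\|x_0-x_1\|^2+\|\partial_t^2I(t,x_0,x_1)\|\big),
\]
with $c$ independent of $(t,x,x_0,x_1)$. By Assumption~\ref{a:reg}, they are
bounded in $L^2(\nu)$ uniformly in $(t,x)$, and hence uniformly integrable.
Vitali's convergence theorem shows that their $\nu$-integrals are continuous in
$(t,x)$. The fundamental theorem of calculus and Fubini's theorem then give
$\partial\int F\,\dd\nu=\int\partial F\,\dd\nu$ for each first partial
derivative $\partial$.

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $U_t$ be the open set of initial points whose solution exists on
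$[\alpha,t]$. The flow $\Phi_t$ is a $C^1$ diffeomorphism from $U_t$ onto its
image. By Liouville's formula and the continuity equation,
$q(t,\Phi_t(x))\det\nabla\Phi_t(x)$ is constant in $t$. A change of variables
gives, for Borel $f\ge0$,
\begin{equation}\label{eq:dom}
\int_{U_t}f(\Phi_t(x))\,q(\alpha,x)\,\dd x
=\int_{\Phi_t(U_t)}f(y)\,q(t,y)\,\dd y\le\int f(y)\,q(t,y)\,\dd y .
\end{equation}
Take $f=\|u(t,\cdot)\|$ and integrate in $t$. This shows that the maximal
trajectory from $Y_\alpha$ has finite expected length. It is therefore almost
surely bounded, and so it exists on all of $[\alpha,\beta]$. Now \eqref{eq:dom}
says that the law of $Y_t$ is at most $q(t,y)\,\dd y$. Both are probability
measures, so they are equal.
\end{proof}

\end{document}
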